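\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=29mm,bottom=29mm,left=30mm,right=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Consistency for fractional binomial regression]{A short proof of consistency for the fractional binomial regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Lee and Breece that the maximum likelihood estimator in the fractional binomial regression model is consistent. The probability that the estimator falls in a given set is bounded directly by a finite sum that factorizes over the observations. No logarithm of the likelihood, law of large numbers, or general consistency theorem is used, and the proof yields an exponential bound and almost sure convergence. The upper bound of the response must be at least three, a condition that is implicit in the original theorem and cannot be dropped. A separate argument shows that the bounds on the covariates and on the parameters can be removed.
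\end{abstract}
\maketitle

\section{Introduction}

Counts with a large proportion of zeros are commonly analyzed with zero-inflated regression models \cite{Lam}. In \cite{LB}, Lee and Breece proposed an alternative, the fractional binomial (FB) regression model, in which the response is a sum of the dependent binary variables constructed in \cite{Lee}. Their main theorem \cite[Theorem 3.3]{LB} states that the maximum likelihood (ML) estimator of this model is consistent.

The proof in \cite{LB}, the only one we know of for this model, works with the log-likelihood. After identifiability is checked, the strict positivity of all FB probabilities is quoted from \cite[Proposition 2.2]{Lee} and used to dominate their logarithms. A uniform law of large numbers and a general consistency theorem are then quoted from \cite[Lemma 2.4, Theorem 2.5]{NM}. The latter rests in turn on the information inequality and on a theorem about extremum estimators. The general method of Wald \cite{Wald}, streamlined in \cite[Section 2.1]{Chen}, avoids uniform convergence, but it still needs an integrability condition on the log-likelihood ratio, the information inequality, and the strong law of large numbers.

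In this work, we prove the theorem with none of these tools. Their place is taken by the fact that $0\le u\le v$ implies $u\le\sqrt{uv}$. Apart from identifiability, the only other ingredients of consistency are bounded convergence and a finite subcover.

The ideas we combine are not new. The parameters are identified as in \cite{LB}, with a factorial moment in place of the variance. Taking the supremum of the density over a small ball and passing to a finite cover is due to Wald \cite{Wald}. Bounding error probabilities by a power of the Hellinger affinity is classical \cite{Che,LeC}, and related bounds for ML estimators are found in \cite{IH,Pin,WS}. Our contribution is to observe that, for the FB model, these ideas give a complete proof with no regularity condition to verify beyond continuity. We also extend the result to the unrestricted estimator, which was used for data analysis in \cite{LB} but is not covered by the proof there.

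In Section 2, the FB regression model is recalled. In Section 3, the theorem of Lee and Breece is proved. The unrestricted estimator is treated in Section 4, which is not needed for Section 3, and a discussion is given in Section 5.

\section{Fractional binomial regression model}

Let $(p,H,c^\circ)\in(0,1)^3$, write $a=2^{2H-2}$, and set $c=c^\circ b(p,H)$, where
\[
b(p,H)=\min\Big\{1-p,\ \tfrac12\Big(a-2p+\sqrt{(a-2p)^2+4p(1-p)}\Big)\Big\}.
\]
This is the bound on $c$ in \cite{LB}, with the expression under the root rearranged. Note that $b$ is continuous on $[0,1]^2$ and positive on $(0,1)^2$, so $c>0$. The generalized Bernoulli process of \cite{Lee} is the binary sequence $\xi_1,\xi_2,\dots$ with
\begin{equation}\label{gbp}
P(\xi_{i_0}=\cdots=\xi_{i_l}=1)=p\prod_{j=1}^{l}\big(p+c(i_j-i_{j-1})^{2H-2}\big),
\qquad l\ge0,\quad i_0<\cdots<i_l,
\end{equation}
and the FB distribution is the law of $B_N=\xi_1+\cdots+\xi_N$. The existence of this distribution is part of the definition of the model, and we use nothing else from \cite{Lee}. By inclusion-exclusion, $P(B_N=y)$ is a fixed linear combination of $1$ and the products \eqref{gbp}. It is therefore a continuous function of $(p,H,c^\circ)$, and it extends continuously to $[0,1]^3$.

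Let $\bx_i=(1,x_{1i},\dots,x_{ki})$ hold the covariates of the $i$th observation, and let $\sigma(z)=1/(1+e^{-z})$. The parameter of the regression model is $\Theta=(\boldsymbol\psi,\boldsymbol\eta,\boldsymbol\nu)\in\Omega=\R^{3(k+1)}$. We write $f_\Theta(y|\bx)$ for $P(B_N=y)$ evaluated at
\[
p=\sigma(\bx'\boldsymbol\psi),\qquad H=\sigma(\bx'\boldsymbol\eta),\qquad c^\circ=\sigma(\bx'\boldsymbol\nu).
\]
This function is continuous in $(\Theta,\bx)$. Given the covariates, the responses $y_i$ are independent with probability mass functions $f_0(\cdot|\bx_i)$, where $f_0=f_{\Theta_0}$ and $\Theta_0$ is the true parameter. The likelihood is
\[
L_n(\Theta)=\prod_{i=1}^n f_\Theta(y_i|\bx_i).
\]
Inside an expectation, $\bx$ denotes a copy of $\bx_1$. Sums over $y$ run from $0$ to $N$.

\section{Consistency of the ML estimator}

The following conditions are those of \cite[Assumption 3.2]{LB}. The covariates may be discrete, continuous, or mixed.

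\begin{assumption}\label{A}
{\it i)} The vectors $\bx_1,\bx_2,\dots$ are i.i.d.\ and take values in a compact set.\\
{\it ii)} No nontrivial linear combination of $x_{1i},\dots,x_{ki}$ is almost surely constant. Equivalently, no proper linear subspace of $\R^{k+1}$ contains $\bx_i$ almost surely.\\
{\it iii)} A compact set $\mathcal C\subset\Omega$ containing $\Theta_0$ is given.
\end{assumption}

As in the proof in \cite{LB}, the ML estimator $\hat\Theta_n$ is a measurable maximizer of $L_n$ over $\mathcal C$. We take $N\ge3$. This condition is not stated in \cite{LB}, but we show below that the theorem is false without it.

\begin{theorem}\label{main}
Let $N\ge3$ and let Assumption \ref{A} hold. For every $\varepsilon>0$, there are $m<\infty$ and $r\in(0,1)$ such that
\[
P(|\hat\Theta_n-\Theta_0|\ge\varepsilon)\le mr^n\qquad\text{for all }n.
\]
In particular, $\hat\Theta_n\to\Theta_0$ in probability and almost surely.
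\end{theorem}

\begin{proof}
We first check identifiability. By \eqref{gbp},
\begin{equation}\label{mom}
E B_N=Np,\quad P(B_N=N)=p(p+c)^{N-1},\quad
E\binom{B_N}{2}=\sum_{d=1}^{N-1}(N-d)\,p\,(p+cd^{2H-2}).
\end{equation}
The last sum is strictly increasing in $H$, since $pc>0$ and the term $d=2$ is present. Thus the distribution determines, in turn, $p$, $c$, $H$, and $c^\circ$. If $f_\Theta(\cdot|\bx)=f_0(\cdot|\bx)$ almost surely, then $\Theta$ and $\Theta_0$ give the same three linear predictors almost surely, and $\Theta=\Theta_0$ by {\it ii)}. Therefore, for $\Theta\ne\Theta_0$,
\begin{equation}\label{aff}
E\sum_y\sqrt{f_0(y|\bx)f_\Theta(y|\bx)}
=1-\frac12E\sum_y\Big(\sqrt{f_0(y|\bx)}-\sqrt{f_\Theta(y|\bx)}\Big)^2<1.
\end{equation}

For a nonempty set $U\subset\Omega$, let $f_U=\sup_{\Theta\in U}f_\Theta$. This function is at most $1$, and it is measurable as a supremum of continuous functions. Define
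\[
\rho(U)=E\sum_y\sqrt{f_0(y|\bx)f_U(y|\bx)}.
\]
If $\hat\Theta_n\in U$, then the event $A_n(U)=\{\prod_if_0(y_i|\bx_i)\le\prod_if_U(y_i|\bx_i)\}$ occurs. Given the covariates, the probability of an outcome $(y_1,\dots,y_n)$ is the first of these two products, and on $A_n(U)$ it is at most their geometric mean. Summing over outcomes and using the independence of the $\bx_i$,
\begin{equation}\label{key}
P(A_n(U))\le E\sum_{y_1,\dots,y_n}\ \prod_{i=1}^n\sqrt{f_0(y_i|\bx_i)f_U(y_i|\bx_i)}=\rho(U)^n.
\end{equation}

As an open ball $U$ shrinks to its center $\Theta\neq\Theta_0$, we have $f_U\to f_\Theta$ pointwise. By bounded convergence and \eqref{aff}, $\rho(U)<1$ once the ball is small enough. Cover the compact set $\{\Theta\in\mathcal C:|\Theta-\Theta_0|\ge\varepsilon\}$ by finitely many such balls $U_1,\dots,U_m$. Then
\[
P(|\hat\Theta_n-\Theta_0|\ge\varepsilon)\le\sum_{j=1}^m\rho(U_j)^n,
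\]
which is the required bound. It is summable in $n$, so the Borel-Cantelli lemma gives almost sure convergence.
\end{proof}

In \cite{LB}, the theorem is also asserted for unknown $N$, and a corollary is stated for the distribution without covariates. Both are covered by the same proof.

\begin{corollary}\label{cor}
{\it i)} Suppose that the true bound $N_0\ge3$ is only known to lie in a finite set $\mathcal N$ of positive integers. Then Theorem \ref{main} holds for the ML estimator of $(\Theta,N)$ over $\mathcal C\times\mathcal N$.\\
{\it ii)} For an i.i.d.\ sample from an FB distribution with $N\ge3$, the ML estimator of $(p,H,c^\circ)$ over a compact set $\mathcal D\subset(0,1)^3$ containing the true value converges to that value almost surely.
\end{corollary}

\begin{proof}
For {\it i)}, set the probabilities equal to zero for $y>N$, and let the sums run up to $\max\mathcal N$. By \eqref{mom}, $N$ is the largest value with positive probability, so it too is determined by the distribution. The rest of the proof is unchanged, with balls of the form $U\times\{N\}$. For {\it ii)}, take $k=0$ and let $\mathcal C$ be the image of $\mathcal D$ under the coordinatewise logit.
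\end{proof}

To see that $N\ge3$ is necessary, note that for $N\le2$ the law of $B_N$ depends only on $(p,c)$. Fix $p$, two values $H_1\ne H_2$, and $0<c<\min_jb(p,H_j)$. Set all slopes to zero, and choose the intercepts to give $(p,H_j,c/b(p,H_j))$ for $j=1,2$. These two parameters give the same distribution of the data. If $\mathcal C$ contains both, no estimator is consistent at both.

\section{Consistency of the unrestricted estimator}

For the data analysis in \cite{LB}, the likelihood is maximized over all of $\Omega$. The proof of Theorem \ref{main} did not use the bound on the covariates, and it used $\mathcal C$ only to obtain a finite cover. Here we construct a finite cover without $\mathcal C$. The second step below is a finite bracketing property of the kind established for Vapnik-Chervonenkis classes in \cite{AN}. We prove it directly by considering directions at infinity, which were also used in \cite{RS} to remove a compactness assumption from a Fr\'echet regression model.

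\begin{theorem}\label{unres}
Let $N\ge3$, and let the covariates be i.i.d.\ and satisfy Assumption \ref{A} ii). For every $\varepsilon>0$, there are $m<\infty$ and $r\in(0,1)$ such that, for all $n$,
\[
P\big(L_n(\Theta)\ge L_n(\Theta_0)\text{ for some }\Theta\in\Omega\text{ with }|\Theta-\Theta_0|\ge\varepsilon\big)\le mr^n.
\]
Almost surely, $L_n$ attains its maximum over $\Omega$ for all large $n$, and every sequence of maximizers converges to $\Theta_0$.
\end{theorem}

\begin{proof}
Let $F=\{\Theta\in\Omega:|\Theta-\Theta_0|\ge\varepsilon\}$. By \eqref{key}, the bound follows if $F$ is covered by finitely many sets $U$ with $\rho(U)<1$.

First, we show that $s=\sup_{\Theta\in F}\rho(\{\Theta\})<1$. Otherwise, by the identity in \eqref{aff} and passage to a subsequence, there are $\Theta_j\in F$ with $f_{\Theta_j}(\cdot|\bx)\to f_0(\cdot|\bx)$ almost surely. At any $\bx$ where this holds, the three quantities in \eqref{mom} converge to their true values. Hence so do, in turn, $p$, $c$, the strictly increasing function $\sum_d(N-d)d^{2H-2}$ of $H$, then $H$ itself, and $c^\circ$. The true values of $p,H,c^\circ$ lie in $(0,1)$, so the three linear predictors converge to their true values as well. The vectors $\bx\in\R^{k+1}$ with this last property form a linear subspace, which is all of $\R^{k+1}$ by {\it ii)}. Thus $\Theta_j\to\Theta_0$, a contradiction.

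Second, let $\mu$ be a finite Borel measure on a Euclidean space $V$. For nonempty $G\subset V$, define the measurable function
\[
w_G(v)=\sup_{\beta,\tilde\beta\in G}|\sigma(v'\beta)-\sigma(v'\tilde\beta)|\le1 .
\]
We claim that, for every $\delta>0$, the space $V$ is a finite union of sets $G$ with $\int w_G\,d\mu<\delta$. We use induction on $\dim V$, the case of dimension zero being trivial. Fix a unit vector $e$, and let
\[
T_j=\big\{\beta:\ |\beta|>j,\ \big|\beta/|\beta|-e\big|<1/j\big\}.
\]
If $v'e\neq0$, then as $j\to\infty$, $v'\beta$ tends to $+\infty$ or to $-\infty$ uniformly over $\beta\in T_j$, so $w_{T_j}(v)\to0$. By bounded convergence, one of these sets, call it $T(e)$, satisfies $\int_{V\setminus e^\perp}w_{T(e)}\,d\mu<\delta/2$. By induction, $e^\perp$ is a finite union of sets $D$ with $\int_{e^\perp}w_D\,d\mu<\delta/2$. For $v\in e^\perp$, the value $v'\beta$ depends only on the projection of $\beta$ onto $e^\perp$. Therefore, each nonempty set
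\[
G=\{\beta\in T(e):\text{the projection of $\beta$ onto $e^\perp$ lies in }D\}
\]
has $\int w_G\,d\mu<\delta$, and these finitely many sets cover $T(e)$. Since the unit sphere is compact, finitely many sets $T(e)$ cover the complement of some closed ball. By bounded convergence, each point of that ball has a neighborhood $G$ with $\int w_G\,d\mu<\delta$, and a finite subcover proves the claim.

Third, let $\gamma=(1-s)/(4N+4)$, and write $h_y(t)=\sqrt{P(B_N=y)}$ for $t=(p,H,c^\circ)\in(0,1)^3$. These functions take values in $[0,1]$ and are uniformly continuous by Section 2. Hence there is $\tau>0$ such that
\[
|h_y(t)-h_y(\tilde t)|\le\gamma+\|t-\tilde t\|_1/\tau\qquad\text{for all }y,t,\tilde t.
\]
Apply the claim with $\mu$ the law of $\bx$ and $\delta=\gamma\tau/3$. The products $U=G_1\times G_2\times G_3$ of the resulting sets form a finite cover of $\Omega$. If such a $U$ contains a point $\Theta\in F$, then
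\[
\sqrt{f_U(y|\bx)}\le\sqrt{f_\Theta(y|\bx)}+\gamma+\frac1\tau\sum_{l=1}^3w_{G_l}(\bx).
\]
Multiplying by $\sqrt{f_0(y|\bx)}\le1$, summing over $y$, and taking expectations gives $\rho(U)\le s+2(N+1)\gamma<1$. This proves the bound.

Finally, by the Borel-Cantelli lemma, almost surely $L_n<L_n(\Theta_0)$ throughout $F$ for all large $n$. The continuous function $L_n$ then attains its maximum over $\Omega$, and only at points within $\varepsilon$ of $\Theta_0$. Taking $\varepsilon=1,1/2,1/3,\dots$ completes the proof.
\end{proof}

Theorem \ref{unres} also extends to an unknown $N$ in a finite set. For each $N\ne N_0$, take $F=\Omega$. Only the first step changes, and there the convergence $f_{\Theta_j}(\cdot|\bx)\to f_0(\cdot|\bx)$ is itself impossible. If $N<N_0$, it fails at $y=N_0$. If $N>N_0$, convergence of the means would keep $p$, and hence $P(B_N=N)\ge p^N$, away from zero, whereas $f_0(N|\bx)=0$.

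\section{Discussion and conclusion}

We proved the consistency theorem of \cite{LB} from the identities \eqref{mom} and the inequality \eqref{key}. The simplification comes from working with square roots of probabilities, which are always bounded, instead of their logarithms. Zero probabilities then need no attention. This matters when $N$ is unknown, since a candidate $N<N_0$ gives probability zero to a possible response, and its log-likelihood has no integrable bound. The same inequality gives an exponential bound on the error probability and, with a different cover, the consistency of the unrestricted estimator.

The constants $m$ and $r$ are not explicit, and the model is assumed to be correctly specified. The results also do not address the numerical instability reported in \cite{LB}. However, Theorem \ref{unres} shows that exact maximization is not required, since any sequence of estimates whose likelihood is at least $L_n(\Theta_0)$ is consistent.

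\end{document}
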